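# Censoring and the Amplification of Model Error in Hazard Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a conditional log-hazard function is uniformly within $\rho$ of an unsaturated hazard regression model, and that every subject has probability at least $\eta$ of being at risk at the end of the study. We ask how far the limit of the maximum likelihood estimate can be from the truth. For independent covariates and small $\rho$, the worst error has order $\rho\log(1/\eta)$ in the proportional hazards model with an unrestricted regression function. If that function must be additive, the order is $\rho\eta^{-7/10}$, up to logarithms, for two covariates and $\rho\eta^{-3/4}$ for three or more. For a sum of two time-varying effects it is $\rho\eta^{-1/3}$. Among all unsaturated hierarchical models, only the proportional hazards model and its stratified versions escape a power of $1/\eta$.

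*AMS 2020 subject classifications.* Primary 62N02; secondary 62G35, 41A15.

*Key words and phrases.* Additive model; Lebesgue constant; Misspecification; Proportional hazards; Schrödinger potential.

## 1 Introduction

Consider a survival time $T$ and a censoring time $C$ that are conditionally independent given a covariate vector $\mathbf X=(X_1,\dots,X_M)$ in $[0,1]^M$. The study ends at time 1. Write $\phi(t|\mathbf x)$ for the logarithm of the conditional hazard function of $T$, and set
$$Y=\min(T,C),\qquad y(t|\mathbf x)=P(Y\ge t\mid \mathbf X=\mathbf x).$$

Hazard regression [Kooperberg et al. (1995a)] fits $\phi$ by a sum of spline functions, each involving at most $d$ of the variables $t,x_1,\dots,x_M$. What it estimates is the function $\phi^*$ of that form having the largest expected log-likelihood. For saturated spline models ($d=M+1$), Truong and Stone (1996, Theorem 1) showed that $\|\phi^*-\phi\|_\infty=O(\rho)$, where $\rho$ is the uniform distance from $\phi$ to the model. Their constant involves a lower bound $\eta$ for $y$, and they left the unsaturated case open.

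In a saturated model this constant matters little, because $\rho\to0$ as knots are added. In an unsaturated model $\rho$ need not tend to zero, so the constant decides whether a nearly correct model gives nearly correct answers. How large can censoring make it? For independent covariates, the worst ratio $\|\phi^*-\phi\|_\infty/\rho$ has the following order as $\eta\to0$.

| Model | Worst ratio |
|---|---|
| $\phi_0(t)+\phi_1(\mathbf x)$ | $\log(1/\eta)$ |
| $\phi_1(t,x_1)+\phi_2(t,x_2)$ | $\eta^{-1/3}$ |
| $\phi_0(t)+\phi_1(x_1)+\phi_2(x_2)$ | $\eta^{-7/10}$, up to logarithms |
| $\phi_0(t)+\sum_v\phi_v(x_v)$ or $\sum_v\phi_v(t,x_v)$, with $M\ge3$ | $\eta^{-3/4}$ |
| All terms in at most $d$ variables, $2\le d\le M$ | $\infty$ |

The logarithm and the exponent $7/10$ come from the fact that risk sets shrink with time. For weights without this monotonicity, the first and third rows would read $\eta^{-1/3}$ and $\eta^{-3/4}$.

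That the limit of a misspecified Cox estimate depends on censoring is classical [Struthers and Kalbfleisch (1986), Lin and Wei (1989)]. For one linear covariate, the limit can be read as an average of the time-varying coefficient [Xu and O'Quigley (2000)]. The $L_2$ theory of unsaturated models [Kooperberg et al. (1995b), Huang et al. (2000)] and the theory of smooth backfitting [Mammen et al. (1999), Hiabu et al. (2021)] treat the weights as fixed.

The closest quantitative work concerns matrix scaling and the Schrödinger system, whose equations are the likelihood equations of an additive model. Carlier and Laborde (2020) proved local Lipschitz continuity in $L_\infty$ for any number of components. For two components, Birkhoff's contraction coefficient leads to a constant of order $1/\eta$ [see Franklin and Lorenz (1989) and Deligiannidis et al. (2021)]. We know of no earlier determination of the orders in the table. A remark in Section 5 gives the resulting sharp orders for Schrödinger potentials.

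Several tools are borrowed. Differentiating the likelihood equations, and the crude bound used for large $\rho$, follow Carlier and Laborde. Lemmas 1 and 2 rest on the principle that a unit electrical flow carries at most unit current across any level of its potential [Kelner and Maymounkov (2011), Schild et al. (2017)]. Lemma 1 uses the sum introduced by Shtarkov (1987), and Lemma 4 adapts the truncation method of De Giorgi (1957).

Section 2 states the results. The upper bounds are proved in Sections 3 and 4 and the lower bounds in Section 5. One construction is deferred to Section 6.

## 2 Statements of results

### 2.1 Models and best approximations

Set $x_0=t$. A *model* is a collection $\mathcal S$ of subsets of $\{0,\dots,M\}$ that contains the singletons and is closed under taking subsets. Let $G$ consist of the sums $\sum_{s\in\mathcal S}g_s$, where $g_s$ is a bounded measurable function of $(x_v)_{v\in s}$.

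Let $\nu$ be the product of Lebesgue measure on $[0,1]$ and the distribution of $\mathbf X$. Suprema and infima of functions are essential ones, and $\operatorname{osc}h=\sup h-\inf h$. We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $M$.

The expected log-likelihood is
$$\Lambda(g)=\int y\,(ge^{\phi}-e^{g})\,d\nu .$$
By concavity, $\phi^*\in G$ maximizes $\Lambda$ over $G$ if and only if
$$\int y\,(e^{\phi}-e^{\phi^*})h\,d\nu=0,\qquad h\in G. \tag{2.1}$$
Set $\rho(\phi)=\inf_{g\in G}\|\phi-g\|_\infty$.

**Condition 1** *The function $\phi$ is bounded, and $y(1|\mathbf x)\ge\eta>0$ for all $\mathbf x$.*

Under this condition there is at most one maximizer, up to null sets.

**Condition 2** *The covariates $X_1,\dots,X_M$ are independent.*

Their marginal distributions are arbitrary, and no smoothness is assumed.

### 2.2 Upper bounds

Partition $\{0,\dots,M\}$ into a possibly empty set $e_0$ of stratifying variables and $k\ge2$ nonempty blocks $e_1,\dots,e_k$. The model with maximal members $e_0\cup e_i$, $1\le i\le k$, is called *additive*. It is called *proportional* if $\{0\}$ is one of the blocks. The proportional models with $k=2$ are the stratified proportional hazards models, including the unstratified one. Define
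$$L(\eta)=\begin{cases}\log(e/\eta),& k=2,\text{ proportional},\\ \eta^{-1/3},&k=2,\text{ not proportional},\\ \eta^{-7/10},&k=3,\text{ proportional},\\ \eta^{-3/4},&\text{otherwise.}\end{cases}$$

**Theorem 1** *Let the model be additive and let Conditions 1 and 2 hold. Then $\phi^*$ exists and*
$$\|\phi^*-\phi\|_\infty\lesssim L(\eta)\,\rho(\phi).$$

REMARK. The proof uses only that $y$ is nonincreasing in $t$ and has values in $[\eta,1]$. Suppose that $\mathbf X$ has a density relative to a product distribution, with infimum $\theta>0$ times its supremum. Absorbing this density into $y$ gives the theorem with $L(\theta\eta)$ in place of $L(\eta)$.

For proportional hazards, only the average survival of the risk set matters, and the design may be arbitrary.

**Theorem 2** *Let $G$ consist of the bounded functions $a(t)+b(\mathbf x)$. Let $\mathbf X$ have any distribution, and suppose that $P(Y\ge1)>0$. Let $\alpha+\beta\in G$ satisfy $\|\phi-\alpha-\beta\|_\infty\le\rho$, and set*
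$$\kappa=1+\log\frac{E\,e^{\beta(\mathbf X)}}{E[e^{\beta(\mathbf X)}\operatorname{ind}(Y\ge1)]},\qquad \Delta=\kappa\{\exp(2e^{2\rho}-2)-1\}.$$
*Then $\Lambda$ has a maximizer $\phi^*=\alpha^*+\beta^*$ with*
$$\operatorname{osc}(\beta^*-\beta)\le\Delta,\qquad\|\phi^*-\phi\|_\infty\le\Delta+2\rho .$$

Thus every fitted log hazard ratio is within $4\kappa\rho\{1+O(\rho)\}$ of the one given by $\beta$.

### 2.3 Lower bounds

**Theorem 3** *Let the model be additive and let $\eta$ be sufficiently small. For every $\rho>0$ there is a distribution satisfying Conditions 1 and 2 for which $\|\phi\|_\infty\le\rho$ and*
$$\|\phi^*-\phi\|_\infty\gtrsim\min\{1,L_-(\eta)\rho\}.$$
*Here $L_-=L$, except for proportional models with $k=3$. For these, $L_-(\eta)=\eta^{-7/10}\{\log(1/\eta)\}^{-c}$ with an absolute constant $c$.*

By (2.1), for almost every $t$ a weighted average of $e^{\phi^*-\phi}$ over $\mathbf x$ equals 1. The lower bound therefore also applies to the largest error in a log hazard ratio.

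**Theorem 4** *Let $\eta$ be sufficiently small and let $\rho>0$. In each of the following cases there is a distribution satisfying Conditions 1 and 2 for which $\rho(\phi)\le\rho$, $\phi^*$ exists, and the stated inequality holds.*

(i) *If the model is neither saturated nor a stratified proportional hazards model, then $\|\phi^*-\phi\|_\infty\gtrsim\min(1,\eta^{-1/3}\rho)$.*

(ii) *If some minimal nonmember of $\mathcal S$ has at least three elements, then $\|\phi^*-\phi\|_\infty\ge1/2$.*

Part (ii) covers the model with all terms in at most $d$ variables, $2\le d\le M$. Its examples have hazards that are very small in places, which does no harm in Theorem 1.

REMARK. By (2.1),
$$\Lambda(\phi^*)-\Lambda(\phi^*+h)=\int ye^{\phi^*}(e^h-1-h)\,d\nu,\qquad h\in G,$$
so under Condition 1 every maximizing sequence tends to $\phi^*$ in $L_1$. The best spline approximations of any fixed degree form such a sequence as the mesh tends to zero, since each member of $G$ is a bounded almost everywhere limit of splines in the model. The lower bounds thus hold in the limit for splines of every degree.

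Two gaps remain. One is the logarithmic factor in Theorem 3. The other concerns nonadditive models whose minimal nonmembers are all pairs, for which we prove only Theorem 4(i).

## 3 Proof of Theorem 1

We begin with weighted least squares on a finite set $\Omega_1\times\dots\times\Omega_k$, carrying a product probability with positive masses. Here $G$ denotes the additive functions. For $w>0$, set $\|h\|_w^2=E(wh^2)$ and let $P_w$ be the corresponding orthogonal projection onto $G$.

When $\Omega_1=\{1,\dots,n\}$ represents time, we write points as $(t,x)$ and use $E_t$ and $E_x$ for averages over one argument. Set $R(t)=E_xw$ and $\bar h(t)=E_x(wh)/R(t)$. If $P_wf=a(t)+b(x)$, the normal equations for functions of $t$ give
$$P_wf=b-\bar b+\bar f,\qquad\|P_wf\|_\infty\le\operatorname{osc}b+\|f\|_\infty. \tag{3.1}$$
Also set $p_t(x)=w(t,x)/R(t)$ and $\Sigma(w)=E_x\max_tp_t$. Factors depending only on $t$ do not change $\Sigma$, and
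$$\Sigma(we^h)\le e^{2\|h\|_\infty}\Sigma(w). \tag{3.2}$$

**Lemma 1** *If $k=2$ and $P_wf=a(t)+b(x)$, then $\operatorname{osc}b\le4\Sigma(w)\|f\|_\infty$. If $w$ is nonincreasing in $t$, then $\Sigma(w)\le1+\log\{R(1)/R(n)\}$.*

*Proof.* Fix $x'$ and $x''$. Let $v\in G$ satisfy $E(wvh)=h(1,x')-h(1,x'')$ for all $h\in G$. Then $b(x')-b(x'')=E(wvf)$. Since $v$ is orthogonal to functions of $t$, it has the form $\xi(x)-\bar\xi(t)$. Define
$$\psi(u)=E_x\big[\max_tp_t\,\operatorname{sign}(u-\xi)\big],\qquad\psi_t(u)=E_x\big[p_t\operatorname{sign}(u-\xi)\big].$$
Then $|\psi|\le\Sigma(w)$, and $\psi-\psi_t$ is nondecreasing. If $U$ and $U'$ are independent copies of $\xi$ under the density $p_t$, it follows that
$$\operatorname{cov}(U,\psi(U))\ge\operatorname{cov}(U,\psi_t(U))=\tfrac12E|U-U'|\ge\tfrac12E|U-EU|.$$
Multiplying by $R(t)$ and averaging over $t$ gives
$$\tfrac12E(w|v|)\le E[wv\,\psi(\xi)]=\psi(\xi(x'))-\psi(\xi(x''))\le2\Sigma(w).$$
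This proves the first assertion.

If $w$ is nonincreasing, then
$$\max_tp_t\le p_1+\sum_{t\ge2}w(t,\cdot)\Big(\frac1{R(t)}-\frac1{R(t-1)}\Big).$$
The right side has mean $1+\sum_{t\ge2}\{1-R(t)/R(t-1)\}\le1+\log\{R(1)/R(n)\}$. ∎

**Lemma 2** *If $k=2$ and $\eta\le w\le1$, then*
$$\|P_wf\|_\infty\le11\,\eta^{-1/3}\|f\|_\infty, \tag{3.3}$$
$$\|P_wf\|_\infty\le28\,\eta^{-1/5}\|f\|_\infty+12\,\eta^{-7/10}\|f\|_w. \tag{3.4}$$

*Proof.* Fix a point $z$, and let $v\in G$ satisfy $E(wvh)=h(z)$ for $h\in G$. Then $P_wf(z)=E(wvf)$. Write $v=b-a$, where $a$ and $b$ depend on different coordinates and so are independent. For nondecreasing $\psi$, the choice $h=\psi(b)-\psi(a)$ gives
$$E\big[w|v|\,|\psi(b)-\psi(a)|\big]\le\operatorname{osc}\psi. \tag{3.5}$$

Let $F$ be the average of the distribution functions of $a$ and $b$. Given an integer $N\ge2$, set $q_j=\sin^2(\pi j/2N)$ for $0\le j\le N$. Set $u_j=\min\{u:F(u)\ge q_j\}$ for $0<j<N$, with $u_0=-\infty$ and $u_N=\infty$.

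For $0<j<N$, let $A_j$ be the event that $\min(a,b)\le u_j\le\max(a,b)$. Taking $\psi=\operatorname{sign}(\cdot-u_j)$ in (3.5) shows that
$$E(w|v|;A_j)\le2. \tag{3.6}$$
Let $B$ be the event that no $A_j$ occurs. Let $I_u$ be the event that exactly one of $a,b$ is at most $u$, so that $|v|=\int\operatorname{ind}(I_u)\,du$. For $u_{j-1}<u<u_j$ and $F=F(u)$, independence gives
$$P(I_u)\ge2F(1-F),\qquad P(I_u\cap B)\le4(F-q_{j-1})(q_j-F).$$
Moreover,
$$\sin^2\Big(\frac\pi{2N}\Big)F(1-F)-(F-q_{j-1})(q_j-F)=\Big(F\sqrt{(1-q_{j-1})(1-q_j)}-(1-F)\sqrt{q_{j-1}q_j}\Big)^2 .$$
Integrating over $u$, we obtain $E(|v|;B)\le2\sin^2(\pi/2N)\,E|v|$.

For $N=3$, this and (3.6) give $E|v|\le\frac12E|v|+4/\eta$. Hence, for every $N$,
$$E|v|\le8/\eta,\qquad E(|v|;B)\le40/(\eta N^2). \tag{3.7}$$
Thus $E(w|v|)\le2(N-1)+40/(\eta N^2)$. The choice $N=\lceil(40/\eta)^{1/3}\rceil$ proves (3.3).

Next take $K=\lceil\eta^{-1/5}\rceil$ and $N=2K^2$. Let $D$ be the event that $a$ and $b$ both lie in $[u_K,u_{N-K}]$. Outside $D$, either $B$ occurs or $A_j$ occurs for some $j\le K$ or $j\ge N-K$. Therefore
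$$E(w|v|;D^c)\le4K+40/(\eta N^2)\le14K.$$
For $u_K<u<u_{N-K}$ we have $P(I_u)\ge q_K\ge K^2/N^2$. Let $\psi$ be truncation to $[u_K,u_{N-K}]$. By (3.5) and (3.7),
$$E(wv^2;D)\le u_{N-K}-u_K\le(N/K)^2E|v|\le32K^2/\eta .$$
Splitting $E(wvf)$ over $D$ and $D^c$, and using $K\le2\eta^{-1/5}$, proves (3.4). ∎

**Lemma 3** *Let $k=3$ and $\eta\le w\le1$, and suppose that $w(t,x)\le e^2w(s,x)$ whenever $s\le t$. Then $\|P_wf\|_\infty\lesssim\eta^{-7/10}\|f\|_\infty$.*

*Proof.* Let $\|f\|_\infty\le1$ and $P_wf=a(t)+b(x)$. Set $\omega=Ew$ and $Q(t)=\min_cE_x[w(b-c)^2]$, the minimum being attained at $c=\bar b(t)$. Then $EQ\le\|P_wf\|_w^2\le\omega$. For $s\le t$, the hypothesis and the Schwarz inequality give
$$R(t)\lesssim R(s),\qquad Q(t)\lesssim Q(s),\qquad R(t)\{\bar b(t)-\bar b(s)\}^2\lesssim Q(s). \tag{3.8}$$

Let $t_0$ be the first time for which $P(t\le t_0)\ge\omega/2$. Then $Q(t_0)\lesssim EQ/\omega\le1$. Also $E(R;t\ge t_0)\ge\omega/2$, so $R(t_0)\gtrsim\omega$. Moving a constant from $b$ to $a$, we may assume that $\bar b(t_0)=0$. Now (3.8) yields
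$$E(\bar b^2;t<t_0)\lesssim1,\qquad R(t)\,\bar b(t)^2\lesssim1\quad\text{for }t\ge t_0. \tag{3.9}$$

Set $W(x)=E_tw$, which lies in $[\eta,1]$. By (3.1) and the remaining normal equations, $b$ is the projection, in two variables and with weight $W$, of $f_0+f_1+f_2$, where
$$f_0=\frac{E_t[w(f-\bar f)]}W,\qquad f_1=\frac{E_t(w\bar b;t<t_0)}W,\qquad f_2=\frac{E_t(w\bar b;t\ge t_0)}W .$$
Here $|f_0|\le2$. By (3.9) and the Schwarz inequality, $Wf_1^2\lesssim1$ pointwise, $|f_2|\lesssim\eta^{-1/2}$, and $E(Wf_2^2)\lesssim1$. So the sum has uniform norm $\lesssim\eta^{-1/2}$ and weighted norm $\lesssim1$. By (3.4), $\|b\|_\infty\lesssim\eta^{-7/10}$, and (3.1) finishes the proof. ∎

**Lemma 4** *If $k\ge3$ and $\eta\le w\le1$, then $\|P_wf\|_\infty\lesssim\eta^{-3/4}\|f\|_\infty$.*

*Proof.* Let $\|f\|_\infty\le1$ and $\sigma=\eta^{-1/2}$. Write $g=P_wf=\sum_ia_i$, where the components have equal means. Then $\sum_iEa_i^2\le Eg^2\le\sigma^2$. Set $U=A\sigma^{3/2}$, where $A\ge2k$ will be chosen large in terms of $k$. The implied constants below do not depend on $A$.

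For $U\le u\le2U$, define
$$h_i=\operatorname{sign}(a_i)(|a_i|-u)_+,\quad h=\sum_ih_i,\quad V(u)=\sum_iE|h_i|,\quad p(u)=\sum_iP(|a_i|>u).$$
Then $V'=-p$ almost everywhere. By independence, $E[(g-f)h]\ge(u-\sigma-1)V\ge UV/2$. Since $E[w(g-f)h]=0$ and $\eta\le w\le1$,
$$\eta UV/2\le E[(g-f)h]_- . \tag{3.10}$$
We bound the negative part according to the number of components exceeding $u$ in absolute value. For $i\ne j$, set $Z_{ij}=(1+\sum_{l\ne i,j}|a_l|)^2$. This variable is independent of $(a_i,a_j)$, and $EZ_{ij}\lesssim\sigma^2$.

*Exactly one component.* If only $|a_i|$ exceeds $u$, the negative part is at most $|h_i|\zeta_i(u)$, where
$$\zeta_i(u)=\Big(1+\sum_{j\ne i}|a_j|-u\Big)_+\operatorname{ind}\Big(\max_{j\ne i}|a_j|\le u\Big)$$
is independent of $a_i$. If $\zeta_i(u)>0$ for some $u\ge U$, the maximum here exceeds $U/k$. Integrating upward from that maximum gives
$$\int_U^{2U}\zeta_i(u)\,du\le\sum_{j\ne i}\operatorname{ind}(|a_j|>U/k)\,Z_{ij}.$$
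The right side has mean $\lesssim\sigma^4/U^2$. By Markov's inequality, there is a set $\mathcal U\subset[U,2U]$ of measure at least $U/2$ on which
$$\sum_iE\zeta_i(u)\lesssim\sigma^4/U^3=A^{-4}\eta U.$$
For large $A$ and $u\in\mathcal U$, this case contributes at most $\eta UV/4$ to (3.10).

*At least two components.* Suppose that $|a_i|$ and $|a_j|$ exceed $u$. Write $g-f=h+\xi$, where $\xi=\sum_l(a_l-h_l)-f$, and note that $h(h+\xi)\ge-\xi^2/4$.

- If $a_i$ and $a_j$ have opposite signs, their terms in $\xi$ cancel, and $\xi^2\le Z_{ij}$.
- If a third component exceeds $u$ in absolute value, then $u^2\le Z_{ij}$, and $\xi^2\le9Z_{ij}$.
- Otherwise the terms $i$ and $j$ of $\xi$ have the sign of $h$. Dropping them decreases $h(h+\xi)$ and leaves a remainder whose square is at most $Z_{ij}$.

The negative part is thus at most $3Z_{ij}$, and this case contributes $\lesssim\sigma^2p^2$.

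We conclude that $UV\lesssim\sigma^4p^2$ on $\mathcal U$. If $V(2U)>0$, then $-(\sqrt V)'\gtrsim\sigma^{-2}\sqrt U$ almost everywhere on $\mathcal U$, whence $V(U)\gtrsim\sigma^{-4}U^3$. But $V(U)\le\sigma^2/U$, so $A^4\lesssim1$. For large $A$, therefore, $V(2U)=0$ and $\|g\|_\infty\le2kU$. ∎

### The finite case

Consider $\Lambda$ on a finite product space. The maximization separates over the values of the stratifying variables, so we may assume that there are none. Write $\phi=g_0+f$, where $g_0\in G$ and $\|f\|_\infty\le\rho$.

For $0\le s\le1$, let $u_s$ maximize the strictly concave, coercive function
$$u\mapsto E\big[ye^{g_0}\big(ue^f-e^{u+(1-s)f}\big)\big],\qquad u\in G.$$
Then $u_0=0$ and $\phi^*=g_0+u_1$. The implicit function theorem, applied to the first-order conditions, gives
$$\frac{du_s}{ds}=P_{w_s}f,\qquad w_s=ye^{(1-s)f}e^{g_0+u_s}. \tag{3.11}$$
The last factor in $w_s$ is a product of functions of single coordinates. It can be absorbed into the product probability, and Lemmas 1–4 hold for every product probability.

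If $\rho\le1$, the remaining weight can be rescaled to $ye^{(1-s)f-1}$, which lies in $[e^{-2}\eta,1]$. In a proportional model it satisfies the hypothesis on time in Lemma 3. Lemmas 1–4, with (3.1) and (3.2), now give $\|u_1\|_\infty\lesssim L(\eta)\rho$.

If $\rho>1$, absorb only $e^{g_0}$ into the probability. Write $u_1=\sum_ia_i$, and set $m_i=\log Ee^{a_i}$, $m=\sum_im_i$ and $\theta=\rho+\log(1/\eta)$. By the likelihood equations, $ye^{u_1}$ and $ye^f$ have the same conditional mean given any one coordinate. Hence $|a_i-m_i+m|\le\theta$. Exponentiating and averaging gives $|m|\le\theta$. Summing over $i$ then gives $\|u_1\|_\infty\le(2k-1)\theta\lesssim L(\eta)\rho$.

Since $\phi^*-\phi=u_1-f$, the theorem holds on finite spaces.

### Passage to the limit

Let $E_n$ be conditional expectation under $\nu$ given the dyadic cells of side $2^{-n}$. By Condition 2, $E_n$ maps $G$ into itself, so $E_n\phi$ is within $\rho(\phi)$ of $E_nG$. Also $E_ny$ is nonincreasing in time and lies in $[\eta,1]$.

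Let $\Lambda_n$ be formed from $E_ny$ and $E_n\phi$, and let $\phi_n^*$ maximize it over $E_nG$. By the finite case, $\|\phi_n^*-E_n\phi\|_\infty\lesssim L(\eta)\rho(\phi)$. A subsequence of $\phi_n^*$ converges weakly in $L_2(\nu)$ to a function $\phi^*$ that obeys the bound of the theorem. This function lies in $G$, since $G$ consists of the bounded functions whose ANOVA components outside $\mathcal S$ vanish.

By martingale convergence, $\Lambda_n\to\Lambda$ uniformly on balls of $L_\infty$. On such a ball $\Lambda$ is concave and $L_2$ continuous, hence weakly upper semicontinuous. Along the subsequence, therefore,
$$\Lambda(\phi^*)\ge\limsup\Lambda_n(\phi_n^*)\ge\lim\Lambda_n(E_ng)=\Lambda(g),\qquad g\in G.$$
Theorem 1 follows. ∎

## 4 Proof of Theorem 2

First take a finite space with $y>0$. Let $\kappa'-1$ be the logarithm of the ratio of the first value of $E_x(ye^\beta)$ to its last value. Use (3.11) with $g_0=\alpha+\beta$, write $u_s=a_s(t)+b_s(x)$, and set $D(s)=\operatorname{osc}b_s$. By (3.2) and Lemma 1,
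$$\Sigma(w_s)\le e^{2(1-s)\rho}\,\Sigma(ye^{\beta+b_s})\le e^{2(1-s)\rho}\{\kappa'+D(s)\},$$
and $D(s)\le4\rho\int_0^s\Sigma(w_{s'})\,ds'$. Gronwall's inequality gives
$$\kappa'+D(1)\le\kappa'\exp(2e^{2\rho}-2).$$
At each time, $e^{u_1}$ and $e^f$ have the same average under the weight $ye^\beta$. Hence $\|u_1\|_\infty\le\rho+D(1)$. This proves both bounds with $\kappa'$ in place of $\kappa$.

Now pass to the limit as in Section 3, treating $\mathbf x$ as one variable and using the positive weight $E_ny+1/n$. Condition 2 is not needed, since $\nu$ is a product in $t$ and $\mathbf x$. The ratio defining $\kappa'$ is at most
$$(1+1/n)\,E\,e^{E_n\beta}\big/E\big[e^{E_n\beta}y(1|\mathbf X)\big],$$
so $\limsup\kappa'\le\kappa$. Both bounds are preserved by weak limits. ∎

## 5 Proofs of Theorems 3 and 4

We first construct linear examples on finite product spaces and then convert them exactly into survival distributions. An *example* consists of such a space, a weight $\eta\le w\le1$, and a function $f$ with $\|f\|_\infty\le1$. If time is a coordinate, $w$ must be nonincreasing in it. The *gain* of the example is $\Gamma=\|P_wf\|_\infty$.

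**Lemma 5** *Let $v\in G$ and let $z$ be a point. Suppose that $|E[w(f-v)h]|\le\varepsilon\|h\|_w$ and $|h(z)|\le D\|h\|_w$ for all $h\in G$. Then $\Gamma\ge|v(z)|-\varepsilon D$.*

*Proof.* For $h=P_wf-v$ we have $\|h\|_w^2=E[w(f-v)h]$. Thus $\|h\|_w\le\varepsilon$ and $|h(z)|\le\varepsilon D$. ∎

**Lemma 6** *For small $\eta$, projection onto the additive functions admits examples with*

(a) *two covariates and $\Gamma\gtrsim\eta^{-1/3}$;*

(b) *one covariate, at most $\frac14\log(1/\eta)$ time states, and $\Gamma\gtrsim\log(1/\eta)$;*

(c) *three covariates and $\Gamma\gtrsim\eta^{-3/4}$;*

(d) *two covariates, at most $1+\log_2\log(1/\eta)$ time states, and $\Gamma\ge\eta^{-7/10}\{\log(1/\eta)\}^{-c}$.*

*Proof.* Part (d) is proved in Section 6. In the other parts we specify $v$, let $f$ be its truncation to $[-1,1]$, and apply Lemma 5 with $\varepsilon=\|(|v|-1)_+\|_w$.

(a) Give $\{1,\dots,K\}^2$ the uniform distribution. Take $v(i,j)=j-i$ and $z=(1,K)$. Let $w=1$ if $j-i\in\{0,1\}$ and $w=\eta$ otherwise. Every additive $h$ satisfies
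$$h(1,K)=\sum_{i<K}h(i,i+1)-\sum_{1<i<K}h(i,i). \tag{5.1}$$
By the Schwarz inequality we may take $D^2=2K^3$. Also $\varepsilon^2\le\eta K^2$. For $K=\lfloor(32\eta)^{-1/3}\rfloor$ we obtain $\Gamma\ge3K/4-1$.

(b) Keep $v$ and $z$, and let $i$ represent time. Give $(i,j)$ probability $\gamma\,20^{i-j}$, where $\gamma$ normalizes. Let $w=1$ if $i\le j$ and $w=\eta$ otherwise. By (5.1) we may take $D^2=21K/\gamma$. Since $\sum_{l\ge2}(l-1)^220^{-l}=21/19^3$,
$$\varepsilon^2\le\gamma\big(21K/19^3+\eta K^420^K\big).$$
For $K=\lfloor\frac14\log(1/\eta)\rfloor$ and small $\eta$, this gives $\varepsilon D\le K/2$. Hence $\Gamma\ge K/2-1$.

(c) Let each coordinate range over $\{0,\dots,r\}$, with masses $m_j$ proportional to $2^{-2j/3+\min(j,r-j)/3}$. The normalizing sum lies between 1 and 5. Take
$$v(i,j,l)=\tfrac13\{(-2)^i+(-2)^j+(-2)^l\},\qquad z=(r,r,r).$$
Let $w=1$ at $(0,0,0)$ and at the permutations of $(j,j,j+1)$ for $j<r$. Let $w=\eta$ elsewhere. Then $|v|\le1$ wherever $w=1$, so
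$$\varepsilon^2\le\eta Ev^2\lesssim\eta\sum_j4^jm_j\lesssim\eta\,2^{4r/3}.$$
For additive $h$, the sum of $h$ over the three permutations of $(j,j,j+1)$ equals $2h(j,j,j)+h(j+1,j+1,j+1)$. Solving this recursion for $h(z)$ and using the Schwarz inequality, we may take
$$D^2\lesssim4^r\sum_j4^{-j}m_j^{-3}\lesssim4^r\sum_j2^{-\min(j,r-j)}\lesssim4^r.$$
Choose $2^r$ comparable to a sufficiently small multiple of $\eta^{-3/4}$. Then $\Gamma\ge2^{r-1}$. ∎

**Lemma 7** *Consider an example in the variables $t,x_1,\dots,x_M$, with $G$ formed from $\mathcal S$, having $n$ time states and gain $\Gamma\ge2$. For every $\rho>0$ there is a survival distribution with independent uniform covariates such that*
$$\|\phi\|_\infty\le\rho,\qquad y\ge\eta e^{-2n-3},\qquad\|\phi^*-\phi\|_\infty\ge\tfrac12\min(1,\Gamma\rho).$$
*If $\log w\in G$, there is another with the same error, $\rho(\phi)\le\rho$ and $y\ge e^{-2n-3}$.*

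*Proof.* Let $g=P_wf$ and $\delta=\min(\rho,1/\Gamma)$. Set
$$q=\Big(\int_0^1e^{\delta\{sf+(1-s)g\}}\,ds\Big)^{-1}.$$
Then $e^{-1}\le q\le e$ and $q(e^{\delta f}-e^{\delta g})=\delta(f-g)$.

Represent the states of each covariate by intervals whose lengths are their probabilities. Divide $(0,1]$ into consecutive intervals $I_1,\dots,I_n$, closed on the right, so that $e^{-2i}\int_{I_i}e^{-2t}dt$ is proportional to the probability of time state $i$. Define
$$\phi=\delta f,\qquad y(t|\mathbf x)=e^{-2t-2i}qw\quad\text{for }t\in I_i.$$
The hazard is below 2, while $e^{-2i}qw$ is at most 1 and nonincreasing in $i$. So $y(t|\mathbf x)/P(T\ge t\mid\mathbf x)$ is left continuous, nonincreasing and at most 1. It therefore equals $P(C\ge t\mid\mathbf x)$ for a censoring time $C$, which has an atom at zero.

The measure $e^{-2t-2i}d\nu$ is a multiple of a product probability having the cell probabilities of the example. Averaging a member of $G$ over cells under this measure gives a member of the finite model. Consequently,
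$$\int y(e^{\delta f}-e^{\delta g})h\,d\nu=\delta\int w(f-g)h\,e^{-2t-2i}d\nu=0,\qquad h\in G.$$
By (2.1), $\phi^*=\delta g$. The error is at least $\delta(\Gamma-1)\ge\delta\Gamma/2$.

For the last assertion, take $\phi=\log w+\delta f$ and $y=e^{-2t-2i}q$. The same calculation gives $\phi^*=\log w+\delta g$. ∎

### Proof of Theorem 3

Choose the part of Lemma 6 that corresponds to $L$. Assign its coordinates to variables in different blocks, with time assigned to time and covariates to covariates. This is possible because every block other than $\{0\}$ contains a covariate. Give each remaining variable a single state. The model then reduces to the additive one, and Lemma 7 applies.

To offset the factor $e^{-2n-3}$, use Lemma 6 with $\eta$ replaced by $e^5\eta$ in (a) and (c), by $\sqrt\eta$ in (b), and by $\eta\log^4(1/\eta)$ in (d). ∎

### Proof of Theorem 4

Suppose that the minimal nonmembers of an unsaturated model are the pairs $\{0,v\}$, $v\in B$. Its maximal members are then $\{1,\dots,M\}$ and $\{0,\dots,M\}\setminus B$, so it is a stratified proportional hazards model. Hence, in both parts of the theorem, some minimal nonmember $s_0$ contains two covariates, say 1 and 2.

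Place the example of Lemma 6(a) on $(x_1,x_2)$, and write $g=P_wf$. Let each other variable in $s_0$ be a random sign, and let $\chi$ be the product of these signs. Give each variable outside $s_0$ a single state.

Then $g\chi\in G$, because $s_0\setminus\{1\}$ and $s_0\setminus\{2\}$ belong to $\mathcal S$. Each member of $\mathcal S$ omits a variable of $s_0$, and $w(f-g)\chi$ averages to zero over any one such variable. Thus $P_w(f\chi)=g\chi$.

This is an example for $\mathcal S$ with the same gain and at most two time states. Starting from $e^7\eta$ in Lemma 6(a), we obtain (i) from Lemma 7.

If $s_0$ has at least three elements, then $\{1,2\}\in\mathcal S$ and $\log w\in G$. Choose the example so that $\Gamma\ge\max(2,1/\rho)$. The last assertion of Lemma 7 gives (ii) for all $\eta\le e^{-7}$. ∎

REMARK. Fix $k$ positive marginal distributions on finite sets. For a cost function $c$, the sum of the Schrödinger potentials is the additive function $u(c)$ for which $e^{u(c)-c}$, times the product of the marginals, has those marginals. As in (3.11), the derivative of $c\mapsto u(c)$ is $P_w$ with $w=e^{u(c)-c}$.

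On the convex set $\{\operatorname{osc}c\le B\}$, Lemmas 2 and 4 therefore bound the Lipschitz constant of this map in $L_\infty$. The bound is $11e^{B/3}$ for $k=2$, and a multiple of $e^{3B/4}$ for each $k\ge3$. Both orders are attained: take Lemma 6(a) or (c) with $\eta=2e^{-B}$, the cost $-\log w$, and the marginals of the probability with density proportional to $w$.

## 6 Appendix. Proof of Lemma 6(d)

The example is a chain of stages. Each stage enlarges the error in the baseline hazard at one time and passes it to the next time. We specify the fitted function first and then find weights under which it solves the normal equations.

**Scales.** Let $A$ be large, and let $r$ be the largest integer with $A^{2^{-r}}\ge100$. Then $2^r\le\log A$. Write $a\approx b$ if $a/b$ lies between $c^{-r}$ and $c^r$ for an absolute constant $c$. Such factors are bounded by powers of $\log A$. Set
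$$K_j=\lceil A^{2^{j-r}}\rceil\ \ (0\le j<r),\qquad K_r=\lceil A^{2/5}\rceil,\qquad u_0=\tfrac14,\qquad u_{j+1}=\frac{2K_j+1}{12}\,u_j .$$
Then $u_{j+1}\ge16u_j$. Also $u_j\approx A^{2^{j-r}}$ for $j\le r$, and $u_{r+1}\approx A^{7/5}$.

**The fitted function.** Time has states $0,\dots,r$, with $P(t\le j)=\tau_j=2^{j-r}$. Set $\alpha(0)=0$, $\alpha(1)=8u_1$, and $\alpha(j)=8u_j-4u_{j-1}$ for $j\ge2$. For $j\ge1$ we then have $7u_j\le\alpha(j)\le8u_j$, and the conditional mean of $\alpha$ given $t\le j$ is $4u_j$.

Call the states of the two covariates rows and columns. Stage $j$, for $0\le j\le r$, has its own $K_j$ rows and $K_j$ columns. Let $b=b_1+b_2$, where $b_1=(2l+3)u_j$ on row $l$ of stage $j$ and $b_2=-2lu_j$ on column $l$ of that stage. Set $v=\alpha-b$. Let $f=-1$ on the diagonal cells of stage 0 and $f=0$ elsewhere.

In stage $j$ we use the following $2K_j$ cells. Each is assigned a last time at risk $\ell$, and $\mu$ denotes the conditional mean of $v-f$ in the cell given $t\le\ell$.

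| Cell | $b$ | $\ell$ | $\mu$ |
|---|---|---|---|
| $(l,l)$ | $3u_j$ | $j$ | $u_j$ |
| $(l,l+1)$, $l<K_j$ | $u_j$ | $0$ | $-u_j$ |
| Corner $(K_j,1)$, if $j<r$ | $12u_{j+1}$ | $j+1$ | $-8u_{j+1}$ |
| Corner $(K_r,1)$, if $j=r$ | $12u_{r+1}$ | $0$ | $-12u_{r+1}$ |

**The weights.** On these cells set
$$w_0=\operatorname{ind}(t\le\ell)\,\frac{\tau_0u_j}{\tau_\ell|\mu|}\le1,$$
and set $w_0=0$ elsewhere. Give each row and column of stage $j$ the mass $m_j=\{J_j/(\tau_0u_j)\}^{1/2}$, where the numbers $J_j>0$ remain to be chosen.

A listed cell contributes $J_j\operatorname{sign}\mu$ to $E[w_0(v-f)]$. Each row and each column contains one cell of each sign. So $w_0(v-f)$ is orthogonal to functions of either covariate.

For time $t\ge1$, the normal equation is
$$\sum_{\text{cells with }\ell\ge t}\frac{J_j}{\tau_\ell|\mu|}\{\alpha(t)-b\}=0. \tag{6.1}$$
After multiplication by $\tau_t$, its terms fall into three groups.

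- The corner of stage $t-1$ contributes $-\theta_tJ_{t-1}$, where $1/2\le\theta_t\le5/8$.
- The diagonal of stage $t$ contributes between $4K_tJ_t$ and $5K_tJ_t$.
- The other terms have total absolute value at most $\sum_{j\ge t}J_j+3\sum_{j>t}K_jJ_j$.

Given $J_r$, solve (6.1) for $J_{t-1}$ in the order $t=r,\dots,1$. By downward induction,
$$4K_tJ_t\le J_{t-1}\le12K_tJ_t . \tag{6.2}$$
Indeed, these inequalities at later indices bound the third group by $2J_t$. The equation for $t=0$ then holds as well, because $E[w_0(v-f)]=0$. Thus
$$E[w_0(v-f)h]=0\qquad\text{for all additive }h. \tag{6.3}$$

**Normalization.** Put $\mathcal E=J_ru_{r+1}$. By (6.2), $J_ju_{j+1}\approx\mathcal E$, and so $K_jm_j\approx\sqrt{\mathcal EK_j}/u_j$. Moreover $\sum_j\sqrt{K_j}/u_j\approx1$. Choose $J_r$ so that $\sum_jK_jm_j=1$. The masses are then probabilities, $\mathcal E\approx1$, and
$$E(v-f)^2\lesssim u_r^2+\sum_jK_jm_ju_{j+1}^2\lesssim u_r^2+K_rm_ru_{r+1}^2\approx u_r^2+K_r^{5/2}u_r\approx A^2 .$$

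**Raising the weight to $\eta$.** Set $w=\max(w_0,\eta)$. This weight is nonincreasing in time, and $0\le w-w_0\le\eta\le w$. By (6.3), Lemma 5 applies with $\varepsilon^2=\eta E(v-f)^2$.

Let $z$ be the corner of stage $r$ at time 0. Then $|v(z)|=12u_{r+1}$. The weighted mass of $z$ is at least $\mathcal E/(12u_{r+1}^2)$, so we may take $D=u_{r+1}\sqrt{12/\mathcal E}$. For an absolute constant $c_1$, it follows that
$$\varepsilon D\le(\log A)^{c_1}\sqrt\eta\,A\,u_{r+1}.$$
Take $A=\eta^{-1/2}\{\log(1/\eta)\}^{-c_1}$. Then $\varepsilon D\le u_{r+1}$, and hence $\Gamma\ge u_{r+1}\approx A^{7/5}$. The number of time states is $r+1\le1+\log_2\log(1/\eta)$. ∎
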